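\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hx}{\hat{x}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\EG}{\textsf{EG}}

\title{A Short Analysis of the Extragradient Method\\ for $(L_0,L_1)$-Lipschitz Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extragradient method (\EG) is a standard tool for min-max optimization and root-finding. \citet{CL} proved that it converges under the $\alpha$-symmetric $(L_0,L_1)$-Lipschitz condition: linearly for strongly monotone operators, sublinearly for monotone operators, and locally for weak Minty operators. Their analysis and its successors control the extrapolation step by Gr\"onwall-type estimates, with separate arguments for $\alpha=1$ and $\alpha<1$. We show that for monotone operators two lines of algebra suffice. At the point of the step where the operator norm is largest, monotonicity bounds that norm in terms of itself. The resulting convergence proofs use no calculus, treat all $\alpha\in(0,1]$ together, and allow larger step sizes. One Riemann sum then expresses the rates through the initial distance and covers the weak Minty case. This recovers all the convergence guarantees of Choudhury and Loizou, with misprinted constants corrected in three of them.
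\end{abstract}

\section{Introduction}

Unconstrained minimization, min-max optimization and multiplayer games all lead to the root-finding problem
\begin{equation}\label{eq:root}
\text{find } x_*\in\R^d \text{ with } F(x_*)=0,
\end{equation}
for an operator $F:\R^d\to\R^d$. For example, $\min_{w_1}\max_{w_2}\mathcal L(w_1,w_2)$ corresponds to $F=(\nabla_{w_1}\mathcal L,-\nabla_{w_2}\mathcal L)$. We assume that a root exists and fix one, $x_*$. The extragradient method \citep{Kor} iterates
\begin{equation}\label{eq:EG}
\hx_k=x_k-\gamma_kF(x_k),\qquad x_{k+1}=x_k-\omega_kF(\hx_k)
\end{equation}
with step sizes $\gamma_k,\omega_k>0$. Its classical analysis takes a few lines but needs a global Lipschitz constant. \emph{Our aim is an almost equally short analysis for operators whose Lipschitz constant grows with $\|F\|$.}

\paragraph{Beyond the $L$-Lipschitz Assumption.}
\citet{Zhang} proposed letting the smoothness constant of a function grow with its gradient norm. The form below is due to \citet{Chen} for gradients and to \citet{Vankov24} for operators. We write $[x,y]$ for the segment from $x$ to $y$.

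\begin{assumption}\label{ass:lip}
$F$ is $\alpha$-symmetric $(L_0,L_1)$-Lipschitz, where $\alpha\in(0,1]$ and $L_0,L_1\ge0$. That is, with $\ell(t):=L_0+L_1t^\alpha$,
\begin{equation}\label{eq:lip}
\|F(x)-F(y)\|\le \ell\Big(\max_{z\in[x,y]}\|F(z)\|\Big)\,\|x-y\|\qquad\text{for all }x,y\in\R^d.
\end{equation}
\end{assumption}

Assumption~\ref{ass:lip} is in force throughout. It presupposes that the maximum exists, so $F$ is Lipschitz on each segment. We exclude the case $L_0=L_1=0$, in which $F\equiv0$.

\paragraph{Classes of Operators.}
We call $F$ \emph{$\mu$-strongly monotone} if $\mu>0$ and
\begin{equation}\label{eq:mono}
\la F(x)-F(y),x-y\ra\ge\mu\|x-y\|^2\qquad\text{for all }x,y,
\end{equation}
and \emph{monotone} if this holds with $\mu=0$. Following \citet{DDJ}, we call $F$ \emph{weak Minty} with parameter $\rho\ge0$ if
\begin{equation}\label{eq:minty}
\la F(x),x-x_*\ra\ge-\rho\|F(x)\|^2\qquad\text{for all }x.
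\end{equation}

\paragraph{Existing Proofs.}
The main result of \citet{CL}, cited below as [CL], is the convergence of \EG{} on these three classes. It is stated as seven theorems and a corollary. The obstacle is the maximum in \eqref{eq:lip}: the step size is chosen from $\|F(x_k)\|$, but the relevant Lipschitz constant depends on $\|F\|$ along the whole step.

To remove the maximum, [CL] invoke an integral characterization of \eqref{eq:lip} from \citet{Chen} and solve a differential inequality. This gives their Proposition~3.1, which consists of an exponential bound for $\alpha=1$ and a three-term bound for $\alpha<1$. For the proof of the second bound they refer to \citet{Chen}. Each bound is then carried through the analysis of each class.

\citet{GL} collect the step size calculations in one lemma. \citet{Yoon} isolate the condition $\|F(\hx_k)-F(x_k)\|\le A\|F(x_k)\|$ as the property needed by a Polyak-type variant of \EG. Both papers still start from that proposition. For $\alpha=1$, \citet{Rud} derive it from an almost-everywhere derivative bound and Gr\"onwall's lemma.

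\subsection{Main Contributions}
\begin{itemize}
\item \textbf{An algebraic proof for monotone and strongly monotone operators.} We keep the maximum in \eqref{eq:lip} and bound it using monotonicity (Lemma~\ref{lem:step}). This replaces the integral characterization, the differential inequality and the case distinction on $\alpha$. Theorems~\ref{thm:strong} and~\ref{thm:mono} use only this lemma and the expansion of a square.

\item \textbf{One Riemann sum for the rest.} Lemma~\ref{lem:growth} is proved directly from \eqref{eq:lip}. It gives the explicit dependence on $\|x_0-x_*\|$ found in [CL], and it covers weak Minty operators (Theorem~\ref{thm:minty}). No result of [CL] or of \citet{Chen} is used.

\item \textbf{The same guarantees for more step sizes.} Table~\ref{tab} obtains each statement of [CL] by substitution. In three of them a printed constant does not follow from the proof in [CL], and we prove the corrected statement (Appendix~\ref{app:const}). Our theorems also allow the plain step size $\nu/(L_0+L_1\|F(x_k)\|^\alpha)$ for every $\alpha$. As a by-product, the monotone rates hold for the last iterate.
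\end{itemize}

\begin{table}[t]
\centering\small
\caption{The results of [CL] as special cases. The step size is $\gamma_k=\nu/(c_0+c_1\|F(x_k)\|^\alpha)$, and $G=\Lambda R$ as in Proposition~\ref{prop:G}. The constants $K_i$ are defined in \eqref{eq:K}. A dagger marks a corrected constant.}
\label{tab}
\medskip
\begin{tabular}{llllll}
\toprule
Result of [CL] & $\alpha$ & $\nu$ & $c_0$ & $c_1$ & Follows from\\
\midrule
Theorem 3.2 & $1$ & $\approx0.363$ & $L_0$ & $L_1$ & Theorem~\ref{thm:strong}\\
Corollary 3.3$^\dagger$ & $1$ & $\approx0.21$ & $L_0$ & $L_1$ & Corollary~\ref{cor:strong}\\
Theorem 3.4 & $(0,1)$ & $(\sqrt5-1)/4$ & $K_0$ & $K_1+2^{-\alpha}K_2^{1-\alpha}$ & Theorem~\ref{thm:strong}\\
\midrule
Theorems 3.5, 3.6 & $1$ & $\approx0.45$ & $L_0$ & $L_1$ & Theorem~\ref{thm:mono}\\
Theorem 3.7$^\dagger$ & $(0,1)$ & $2^{-3/2}$ & $K_0$ & $K_1+2^{-3\alpha/2}K_2^{1-\alpha}$ & Theorem~\ref{thm:mono}\\
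\midrule
Theorem 3.8 & $1$ & $\nu e^\nu=1$ & $L_0$ & $L_1$ & Theorem~\ref{thm:minty}\\
Theorem 3.9$^\dagger$ & $(0,1)$ & $2^{-3/2}$ & $K_0$ & $K_1+2^{-3\alpha/2}K_2^{1-\alpha}$ & Theorem~\ref{thm:minty}\\
\bottomrule
\end{tabular}
\end{table}

\section{On the Maximum in the $(L_0,L_1)$-Lipschitz Assumption}\label{sec:max}

This section has two parts. The first bounds $\|F\|$ along one extrapolation step. The second bounds it on a ball around the root. The proofs are in Appendix~\ref{app:lemmas}.

\subsection{The Maximum Along an Extrapolation Step}

\begin{lemma}\label{lem:step}
Let $g=\|F(x)\|>0$ and $\hx=x-\gamma F(x)$, where $0<\gamma\,\ell(g)\le\nu<1$. Let $M$ be the maximum of $\|F\|$ on $[x,\hx]$. Then
\begin{equation}\label{eq:nuM}
\|F(z)-F(x)\|\le\nu M\qquad\text{for all }z\in[x,\hx].
\end{equation}
If $F$ is monotone, then $M\le g/\sqrt{1-\nu^2}$.
\end{lemma}

With the triangle inequality, \eqref{eq:nuM} gives $M\le g+\nu M$. This is too weak to recover the constants of [CL] for $\alpha=1$. However, the step moves along $-F(x)$, so monotonicity gives $\la F(z)-F(x),F(x)\ra\le0$. We may therefore add squares and obtain $M^2\le g^2+\nu^2M^2$.

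The relative change of $F$ over the step is thus at most $\nu/\sqrt{1-\nu^2}$. For all $\nu\le1/\sqrt2$, this is smaller than the factor $\nu e^\nu$ used in [CL].

\subsection{The Maximum on a Ball Around the Root}

Several rates in [CL] contain an explicit bound on $\|F\|$ in terms of the distance to the root. For example, their Theorem~3.5 with $K=0$ is such a bound and does not involve the algorithm. We obtain these bounds from the next lemma, a version of the inequalities of \citet{Bihari} and \citet{Tyurin}. Our proof adds up the distances that $\|F\|$ needs to climb from one level to the next.

\begin{lemma}\label{lem:growth}
If $\|F(x)\|\le\|F(y)\|$, then $\displaystyle\int_{\|F(x)\|}^{\|F(y)\|}\frac{dt}{\ell(t)}\le\|x-y\|$.
\end{lemma}

For $\alpha<1$, put $p=\alpha/(1-\alpha)$. The constants of [CL] are
\begin{equation}\label{eq:K}
K_0=(1+2^{\alpha p})L_0,\qquad K_1=2^{\alpha p}L_1,\qquad K_2=2^{\alpha p}\,3^\alpha(1-\alpha)^pL_1^{1+p}.
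\end{equation}
In particular, $K_0\ge L_0$ and $K_1\ge L_1$. Evaluating the integral gives the following bound. It is the only place where $\alpha=1$ and $\alpha<1$ need different computations.

\begin{proposition}\label{prop:G}
If $\|x-x_*\|\le R$, then $\|F(x)\|\le\Lambda R$, where $\Lambda=L_0e^{L_1R}$ for $\alpha=1$ and $\Lambda=K_0+K_2R^p$ for $\alpha<1$.
\end{proposition}

\section{Convergence Analysis}\label{sec:conv}

For every $\alpha\in(0,1]$ and all three classes, we use the step size
\begin{equation}\label{eq:gamma}
\gamma_k=\frac{\nu}{c_0+c_1\|F(x_k)\|^\alpha},\qquad \nu>0,\quad c_0\ge L_0,\quad c_1\ge L_1.
\end{equation}
It satisfies $\gamma_k\,\ell(\|F(x_k)\|)\le\nu$, as Lemma~\ref{lem:step} requires. If $F(x_k)=0$, the method stays at $x_k$ and all bounds are trivial from that index on. We therefore assume $F(x_k)\ne0$.

Let $R=\|x_0-x_*\|$, and let $G$ be any upper bound for $\|F\|$ on the closed ball of radius $R$ around $x_*$. Then
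\begin{equation}\label{eq:zeta}
\|x_k-x_*\|\le R\quad\Longrightarrow\quad\gamma_k\ge\zeta:=\frac{\nu}{c_0+c_1G^\alpha}.
\end{equation}
The formulas of [CL] correspond to $G=\Lambda R$. For instance, $\alpha=1$ and $(c_0,c_1)=(L_0,L_1)$ then give $\zeta=\nu/\big(L_0(1+L_1Re^{L_1R})\big)$. The proofs for this section are in Appendix~\ref{app:conv}.

\subsection{Guarantees for Strongly Monotone Operators}

\begin{theorem}\label{thm:strong}
Let $F$ be $\mu$-strongly monotone. Run \EG{} with \eqref{eq:gamma}, $\nu\le3/8$ and $\omega_k=\gamma_k$. Then
\[
\|x_{k+1}-x_*\|^2\le(1-\gamma_k\mu)\|x_k-x_*\|^2\le(1-\zeta\mu)^{k+1}R^2.
\]
\end{theorem}

This contains Theorems~3.2 and~3.4 of [CL]. For $\alpha=1$, the constant $\zeta$ can be exponentially small in $L_1R$. The next result shows that it need not enter the term that depends on the accuracy. We write $\log_+t=\log\max\{1,t\}$.

\begin{corollary}\label{cor:strong}
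In Theorem~\ref{thm:strong}, let $\alpha=1$, $c_0=L_0>0$ and $c_1=L_1$. Then $\|x_{K+1}-x_*\|^2\le\varepsilon$ whenever
\[
K\ge\frac{2L_0}{\nu\mu}\log\frac{R^2}{\varepsilon}+\min\{T_1,T_2\},\qquad
T_1=\frac1{\zeta\mu}\log_+\frac{2L_1^2R^2}{\zeta^2L_0^2},\quad T_2=\frac{8L_1^2R^2}{\nu^2}.
\]
\end{corollary}

The bound with $T_1$ is the corrected Corollary~3.3 of [CL]. The term $T_2$ is due to \citet[Corollary~3.5]{GL}. Both papers take $\nu\approx0.21$.

\subsection{Guarantees for Monotone Operators}

\begin{theorem}\label{thm:mono}
Let $F$ be monotone. Run \EG{} with \eqref{eq:gamma}, $\nu\le1/\sqrt3$ and $\omega_k=\gamma_k$. Then
\begin{equation}\label{eq:rate1}
\min_{0\le k\le K}\|F(x_k)\|^2\le\frac{2R^2}{\zeta^2(K+1)}.
\end{equation}
If moreover $\alpha=1$, $(c_0,c_1)=(L_0,L_1)$ and $\nu\sqrt{K+1}>\sqrt2L_1R$, then
\begin{equation}\label{eq:rate2}
\min_{0\le k\le K}\|F(x_k)\|\le\frac{\sqrt2L_0R}{\nu\sqrt{K+1}-\sqrt2L_1R}.
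\end{equation}
\end{theorem}

Inequality \eqref{eq:rate1} gives Theorem~3.5 and the corrected Theorem~3.7 of [CL]. Inequality \eqref{eq:rate2} is their Theorem~3.6, with the admissible $\nu$ raised from about $0.45$ to about $0.577$. Since \eqref{eq:rate2} does not involve $G$, it is independent of Lemma~\ref{lem:growth} and Proposition~\ref{prop:G}.

The following by-product is not used elsewhere. It settles the unconstrained monotone case, for \EG, of the last-iterate question left open by \citet{GL}.

\begin{proposition}\label{prop:last}
If $\nu\le1/2$ in Theorem~\ref{thm:mono}, then $\|F(x_k)\|$ is nonincreasing. Hence \eqref{eq:rate1} and \eqref{eq:rate2} hold for the last iterate $x_K$.
\end{proposition}

\subsection{Local Guarantees for Weak Minty Operators}

Without monotonicity, we bound the maximum $M$ in \eqref{eq:nuM} by Lemma~\ref{lem:growth}. The update step is halved, as in \citet{DDJ} and [CL].

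\begin{theorem}\label{thm:minty}
Let $F$ be weak Minty with $4\rho<\zeta$. Run \EG{} with \eqref{eq:gamma}, $\nu e^\nu\le1$ and $\omega_k=\gamma_k/2$. Then
\[
\min_{0\le k\le K}\|F(\hx_k)\|^2\le\frac{4R^2}{\zeta(\zeta-4\rho)(K+1)}.
\]
\end{theorem}

Here $\zeta-4\rho$ plays the role of $\Delta_1$ and $\Delta_\alpha$ in [CL]. This gives their Theorem~3.8 and their corrected Theorem~3.9. For $\rho>0$ the result is local, because $\zeta$ depends on $R$.

\section{Conclusion}

For a monotone operator, the maximum in the $(L_0,L_1)$-Lipschitz condition can be bounded along an extrapolation step by algebra alone. After that, the classical proof for \EG{} applies to every $\alpha$ at once. A growth estimate is needed only to express the rates through the initial distance and to treat weak Minty operators.

Lemma~\ref{lem:step} relies on the step being parallel to $F(x_k)$, so it does not apply as stated to projected steps. It would be useful to have an equally short argument for constrained problems.

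\appendix
\part*{Supplementary Material}

Appendix~\ref{app:related} credits the borrowed ideas. Appendices~\ref{app:lemmas} and~\ref{app:conv} contain all the proofs. Appendix~\ref{app:const} explains the three corrections marked in Table~\ref{tab}.

\section{Further Related Work}\label{app:related}

\paragraph{Generalized Smoothness.}
\citet{Li} analyze gradient methods by first bounding the gradient norm and then using a local Lipschitz constant. \citet{Tyurin} bounds gradient differences through the integral of $1/\ell$, and we claim no novelty for the statement of Lemma~\ref{lem:growth}. The estimates of powers in the proof of Proposition~\ref{prop:G} follow \citet{Chen}, whose constants we have to match. Their $K_1$ has an extra factor $3^\alpha$. We use only $K_1\ge L_1$, so both versions are covered.

\paragraph{Analysis of \EG.}
The form of the step size \eqref{eq:gamma} is from [CL]. Identity \eqref{eq:id} and its use for the three classes are standard; see \citet{Kor}, \citet{DDJ} and [CL]. Organizing the proof around the relative change of $F$ follows \citet{Yoon} and \citet{GL}. The rearrangement leading to \eqref{eq:rate2} is that of [CL]. It goes back to \citet{Gor25}, who also count the iterations with a large gradient. The last step in the proof of Proposition~\ref{prop:last} is the familiar argument for Lipschitz operators, for which the result is due to \citet{GLG}.

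For a monotone $L$-Lipschitz operator, the forward-step estimate $\|F(\hx)\|^2\le(1+\gamma^2L^2)\|F(x)\|^2$ is also well known. What we have not seen before is its use at the maximizer in \eqref{eq:lip}, where it replaces Gr\"onwall's lemma.

\section{Technical Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The function $\ell$ is nondecreasing, $\ell(t)/t$ is nonincreasing, and $M\ge g$. So for $z\in[x,\hx]$, \eqref{eq:lip} gives
\[
\|F(z)-F(x)\|\le\ell(M)\,\gamma g\le\gamma\,\ell(g)\,M\le\nu M.
\]
Now let $F$ be monotone, and choose $z\in[x,\hx]$ with $\|F(z)\|=M$. Either $z=x$ or $x-z$ is a positive multiple of $F(x)$. In both cases $\la F(z)-F(x),F(x)\ra\le0$. Hence
\[
M^2=\|F(x)+(F(z)-F(x))\|^2\le g^2+\|F(z)-F(x)\|^2\le g^2+\nu^2M^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
We may assume $\|F(x)\|<\|F(y)\|$. Take levels $\|F(x)\|=t_0<\dots<t_n=\|F(y)\|$. Walking from $x$ to $y$, let $z_i$ be the first point with $\|F(z_i)\|=t_i$. Since $F$ is continuous on the segment, these points exist and occur in order, and $\|F\|\le t_i$ on $[z_{i-1},z_i]$. By \eqref{eq:lip},
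\[
\sum_{i=1}^n\frac{t_i-t_{i-1}}{\ell(t_i)}
\le\sum_{i=1}^n\frac{\|F(z_i)-F(z_{i-1})\|}{\ell(t_i)}
\le\sum_{i=1}^n\|z_i-z_{i-1}\|\le\|x-y\|.
\]
The left side is an arbitrary lower Riemann sum of $1/\ell$. The supremum of these sums is the integral, which is improper if $\ell(t_0)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:G}]
By \eqref{eq:lip} on $[x_*,x]$, it suffices to show $\ell(g)\le\Lambda$ whenever $g=\|F(y)\|$ and $\|y-x_*\|\le R$. This is clear if $L_1=0$ or $g=0$. Otherwise we use $\int_0^g dt/\ell(t)\le R$, which is Lemma~\ref{lem:growth} for the pair $x_*,y$.

For $\alpha=1$, this forces $L_0>0$ and reads $\log(\ell(g)/L_0)\le L_1R$, as required.

For $\alpha<1$, put $\tau=(L_0/L_1)^{1/\alpha}$. Concavity gives $\ell(t)\le2^{1-\alpha}L_1(\tau+t)^\alpha$, so integration yields
\[
g^{1-\alpha}\le(\tau+g)^{1-\alpha}\le\tau^{1-\alpha}+2^{1-\alpha}(1-\alpha)L_1R.
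\]
Raise this to the power $p=\alpha(1+p)$. For $a,b\ge0$ we have $(a+b)^p\le\big(2^p(a^{1+p}+b^{1+p})\big)^\alpha\le2^{\alpha p}(a^p+b^p)$. Therefore
\[
\ell(g)=L_0+L_1g^\alpha\le L_0+2^{\alpha p}\big(L_0+2^\alpha(1-\alpha)^pL_1^{1+p}R^p\big)\le K_0+K_2R^p.\qedhere
\]
\end{proof}

\section{Convergence Analysis}\label{app:conv}

Write
\[
r_k=\|x_k-x_*\|,\qquad g_k=\|F(x_k)\|,\qquad D_k=\|F(\hx_k)-F(x_k)\|,\qquad A=\frac{\nu}{\sqrt{1-\nu^2}}.
\]
Expand $\|x_k-x_*-\omega_kF(\hx_k)\|^2$. In the cross term, substitute $x_k-x_*=\hx_k-x_*+\gamma_kF(x_k)$ and $2\la F(\hx_k),F(x_k)\ra=g_k^2+\|F(\hx_k)\|^2-D_k^2$. This gives
\begin{equation}\label{eq:id}
r_{k+1}^2=r_k^2-2\omega_k\la F(\hx_k),\hx_k-x_*\ra-\omega_k\gamma_k(g_k^2-D_k^2)-\omega_k(\gamma_k-\omega_k)\|F(\hx_k)\|^2.
\end{equation}

Suppose that $\omega_k=\gamma_k$ and that \eqref{eq:mono} holds with some $\mu\ge0$. Lemma~\ref{lem:step} gives $D_k\le Ag_k$. Also
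\[
\la F(\hx_k),\hx_k-x_*\ra\ge\mu\|\hx_k-x_*\|^2\ge\mu\big(\tfrac12r_k^2-\gamma_k^2g_k^2\big).
\]
Hence \eqref{eq:id} yields
\begin{equation}\label{eq:desc}
r_{k+1}^2\le(1-\gamma_k\mu)r_k^2-(1-A^2-2\gamma_k\mu)\gamma_k^2g_k^2.
\end{equation}
If $\nu\le1/\sqrt3$, then $A^2\le1/2$, and taking $\mu=0$ gives
\begin{equation}\label{eq:fejer}
\gamma_k^2g_k^2\le2(r_k^2-r_{k+1}^2),\qquad\text{so}\qquad r_k\le R\quad\text{and}\quad\sum_{k\ge0}\gamma_k^2g_k^2\le2R^2.
\end{equation}
In particular, $\gamma_k\ge\zeta$ for all $k$, by \eqref{eq:zeta}.

\subsection{Guarantees for Strongly Monotone Operators}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Strong monotonicity for the pair $x_k,\hx_k$ and the Cauchy--Schwarz inequality give $\mu\gamma_kg_k\le D_k\le Ag_k$. For $\nu\le3/8$ we thus have $\gamma_k\mu\le A\le3/\sqrt{55}<\sqrt2-1$. So $1-A^2-2\gamma_k\mu\ge2-(1+A)^2\ge0$. Drop the last term of \eqref{eq:desc} and iterate, using $\gamma_k\ge\zeta$.
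\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strong}]
Call an index $k$ \emph{bad} if $L_1g_k>L_0$. A bad index has $\gamma_kg_k>\nu/(2L_1)$, so by \eqref{eq:fejer} there are at most $T_2$ of them. By \eqref{eq:fejer} and Theorem~\ref{thm:strong}, a bad index also satisfies
\[
(\zeta L_0/L_1)^2<\gamma_k^2g_k^2\le2r_k^2\le2e^{-\zeta\mu k}R^2,
\]
so $k<T_1$. Thus at least $K-\min\{T_1,T_2\}$ of the indices $0,\dots,K$ are not bad. Each of these has $\gamma_k\ge\nu/(2L_0)$, and so multiplies $r_k^2$ by at most $e^{-\nu\mu/(2L_0)}$. The remaining steps do not increase $r_k$.
\end{proof}

\subsection{Guarantees for Monotone Operators}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
By \eqref{eq:fejer}, some $k\le K$ satisfies $\sqrt{K+1}\,\gamma_kg_k\le\sqrt2R$. Since $\gamma_k\ge\zeta$, this gives \eqref{eq:rate1}. For $\gamma_k=\nu/(L_0+L_1g_k)$, the same inequality reads $\nu\sqrt{K+1}\,g_k\le\sqrt2R(L_0+L_1g_k)$. Solving for $g_k$ gives \eqref{eq:rate2}.
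\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:last}]
For $\nu\le1/2$, Lemma~\ref{lem:step} gives $\|F(\hx_k)\|\le2g_k/\sqrt3$ and $D_k\le g_k/\sqrt3$. The segment $[\hx_k,x_{k+1}]$ has length $\gamma_kD_k$. Let $N$ be the larger of $g_k$ and the maximum of $\|F\|$ on this segment. Since $\ell(N)\le N\ell(g_k)/g_k$, every $z$ on the segment satisfies
\[
\|F(z)-F(\hx_k)\|\le\ell(N)\gamma_kD_k\le\frac{N}{2g_k}D_k.
\]
Therefore $N\le2g_k/\sqrt3+N/(2\sqrt3)$, which implies $N\le2g_k$. It follows that $\|F(x_{k+1})-F(\hx_k)\|\le D_k$. Now
\[
g_{k+1}^2-g_k^2=\|F(x_{k+1})-F(\hx_k)\|^2-D_k^2+2\la F(x_{k+1})-F(x_k),F(\hx_k)\ra.
\]
The inner product is nonpositive by monotonicity, because $x_{k+1}-x_k=-\gamma_kF(\hx_k)$. Hence $g_{k+1}\le g_k$.
\end{proof}

\subsection{Local Guarantees for Weak Minty Operators}

\begin{proof}[Proof of Theorem~\ref{thm:minty}]
Let $M$ be the maximum of $\|F\|$ on $[x_k,\hx_k]$. Apply Lemma~\ref{lem:growth} to $x_k$ and a maximizer. Since $\ell(t)\le t\,\ell(g_k)/g_k$ for $t\ge g_k$, we obtain $\log(M/g_k)\le\gamma_k\ell(g_k)\le\nu$. By \eqref{eq:nuM}, $D_k\le\nu e^\nu g_k\le g_k$. With $\omega_k=\gamma_k/2$, \eqref{eq:id} and \eqref{eq:minty} now give
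\[
r_{k+1}^2\le r_k^2-\tfrac14\gamma_k(\gamma_k-4\rho)\|F(\hx_k)\|^2.
\]
If $r_k\le R$, then $\gamma_k\ge\zeta>4\rho$ by \eqref{eq:zeta}, and so $r_{k+1}\le R$. By induction, $\gamma_k\ge\zeta$ for all $k$. Summing over $k\le K$ gives $\zeta(\zeta-4\rho)\sum_{k=0}^K\|F(\hx_k)\|^2\le4R^2$, which proves the claim.
\end{proof}

\section{Additional Details on the Constants}\label{app:const}

Theorems~3.2, 3.4, 3.5, 3.6 and~3.8 of [CL] follow from Table~\ref{tab} exactly as printed. For the other three statements, we keep the step sizes of [CL] and prove the bounds that their arguments give once the following slips are repaired. Nothing in this appendix is used in the proofs above.

\paragraph{Corollary 3.3 of [CL].}
The printed logarithm in $T_1$ is $\log\big(2L_1R^2/(\zeta^2L_0)\big)$. It comes from the threshold $\|F(x_k)\|^2\le L_0/L_1$, where the argument needs $\|F(x_k)\|\le L_0/L_1$. The positive part is needed because $T_1$ counts iterations.

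The printed version is false. Replace $(F,L_0,\mu)$ by $(cF,cL_0,c\mu)$ with $c>0$. This leaves the iterates, $L_1$, $L_0/\mu$ and $\zeta\mu$ unchanged, but multiplies the argument of the printed logarithm by $c$. The iteration count could thus be made zero for any $\varepsilon$, which would force $x_1=x_*$. This fails for $F(x)=x$.

\paragraph{Theorem 3.7 of [CL].}
The step size contains $2^{3(1-\alpha)/2}K_2^{1-\alpha}$. Factoring out $2\sqrt2$ leaves $2^{-3\alpha/2}K_2^{1-\alpha}$, but the printed bound has $2^{-3/2}K_2^{1-\alpha}$. We prove the theorem with $2^{-3\alpha/2}$. The printed bound is smaller by at most an absolute factor, and we neither prove nor refute it.

\paragraph{Theorem 3.9 of [CL].}
The same exponent is misprinted in $\Delta_\alpha$ and in the bound. In addition, the proof in [CL] ends with a bound of the form in Theorem~\ref{thm:minty}. This corresponds to the leading constant $8\sqrt2$, whereas the statement has $4$.

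The printed statement is false. On $\R^2$, let $J$ be the rotation by a right angle, and let $F(x)=Jx/\max\{1,\|x\|\}$. This operator is $1$-Lipschitz and satisfies $\la F(x),x\ra=0$. We may therefore take $x_*=0$, $\rho=0$, $(L_0,L_1)=(1,2)$ and any $\alpha$. Start at distance $R=2$.

As long as $r_k\ge1$, we have $g_k=\|F(\hx_k)\|=1$ and $\gamma_k=\gamma:=2^{-3/2}/(c_0+c_1)$. Identity \eqref{eq:id} then gives $r_{k+1}^2\ge r_k^2-\frac34\gamma^2$. So $\|F(\hx_k)\|=1$ for all $k\le K:=\lfloor4/\gamma^2\rfloor$. For this $K$, the printed bound is at most
\[
\sqrt2\left(\frac{K_0+(K_1+2^{-3/2}K_2^{1-\alpha})(\Lambda R)^\alpha}{c_0+c_1}\right)^2.
\]
As $\alpha\to0$, each of $K_0,K_1,K_2$ tends to $2$, and this expression tends to $\sqrt2\,\big((4+2^{-1/2})/6\big)^2<0.88$. The printed bound therefore fails for all small $\alpha$.

\end{document}
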